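# On Porous Sets and the Glivenko-Cantelli Theorem in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Summary.** Topsøe's classes consist of the Borel sets in $R^N$ whose boundary has a hole of radius $\eta(\delta)$ within distance $\delta$ of each of its points. For $\eta(\delta)=c\delta$ with $\frac12\le c<1$ we show that the least codimension of such a boundary is $(1+N(1-c))^2c^N$, up to absolute constant factors. For $c<\frac12$ this holds up to a further factor $1+\min(\log 1/c,\log N)$. For the uniform distribution on a cube we obtain, with the same precision, the exponent in the rate of convergence and the exponent governing the Glivenko-Cantelli constant when the holes shrink below a given scale.

Let $P_{n\omega}$ be the empirical distributions of independent observations from a distribution $P$ on $R^N$. For a class $\mathfrak A$ of Borel sets put

$$G_n(\omega)=\sup_{A\in\mathfrak A}|P_{n\omega}A-PA|,\qquad \underline G=\liminf G_n,\qquad \bar G=\limsup G_n .$$

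We write $\lambda$ for Lebesgue measure, $d_E$ for the euclidean distance to $E$, and $S(E,\delta)$ for $\{d_E<\delta\}$. Given a non-decreasing function with $0<\eta(\delta)\le\delta$, Topsøe [15] defines $\mathfrak A_\eta$ as the class of Borel sets whose boundary $E$ satisfies

$$\forall x\in E\ \ \exists y:\quad |y-x|\le\delta,\quad d_E(y)\ge\eta(\delta) \tag{1}$$

for all $\delta>0$. He shows that $\bar G=0$ a.e. for every absolutely continuous $P$ if $\int_0^1(\eta(\delta)/\delta)^N\,d\delta/\delta$ diverges. If the integral converges, this fails after a truncation of $\eta$. The underlying test for Lebesgue null sets, Theorem 5 of [15], is due to Mejlbro.

The test suggests that holes of relative radius $c$ consume a fraction of about $c^N$ of the volume per unit of $\log\delta$. But the two halves of its proof carry the factors $(3/(32\sqrt N))^N$ and $(2\sqrt N)^N$. How far can they be improved? We shall see that both can be replaced by powers of $N$, and that the suggested answer is too small: for fixed $c$ the true order is $N^2c^N$.

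Let $0<c<1$. Call a closed set $E$ *$c$-porous at scale $\delta$* if (1) holds with $\eta(\delta)=c\delta$. The property passes to closed subsets. Define

$$\Delta(N,c)=N-\sup\{\dim E:\ E\subset R^N \text{ is $c$-porous at all scales}\},$$

where $\dim$ is Hausdorff dimension. The sets in question are the boundaries of the members of $\mathfrak A_\eta$ for $\eta(\delta)=c\delta$. Throughout,

$$\gamma=1-c,\qquad \ell=N\gamma,\qquad \beta=(1+\ell)^2c^N,\qquad \Lambda=1+\min(\log 1/c,\ \log N).$$

The letters $\kappa,\kappa_1,\kappa_2,C$ denote positive absolute constants, while $K$ depends only on $N$ and $c$. The values of $C$ and $K$ may change from line to line.

**Theorem 1.** *For all $N\ge1$ and $0<c<1$,*

$$\kappa_1\beta\le\Delta(N,c)\le\kappa_2\Lambda\beta .$$

*Moreover, a compact set which is $c$-porous at all sufficiently small scales has upper Minkowski dimension at most $N-\kappa_1\beta$.*

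For $c\ge\frac12$ we have $\Lambda<2$, so the bounds agree up to an absolute factor. For each fixed $c$ they give $\Delta(N,c)\asymp N^2c^N$. They also locate a threshold: as $N\to\infty$, we have $\Delta(N,c_N)\to0$ if and only if $N(1-c_N)\to\infty$.

**Theorem 2.** *Let $P$ be the uniform distribution on $[0,1]^N$, and let $0<c<1$.*

(i) *For the class $\mathfrak A_\eta$ with $\eta(\delta)=c\delta\min(1,\delta/t)$, where $0<t\le1$,*

$$K^{-1}t^{\kappa_2\Lambda\beta}\le\underline G\le\bar G\le Kt^{\kappa_1\beta}\qquad\text{a.e.}$$

(ii) *For the class $\mathfrak A_\eta$ with $\eta(\delta)=c\delta$, almost every $\omega$ satisfies*

$$K^{-1}n^{-\kappa_2\Lambda\beta/N}\le G_n(\omega)\le Kn^{-\kappa_1\beta/N}\qquad\text{for all large } n.$$

Earlier work on $\Delta$ keeps $N$ fixed and uses the parameter $\varrho=c/(1+c)$. Martio and Vuorinen [8] proved that $\Delta\ge k(N)\varrho^N$ for some $k(N)>0$. The power of $\varrho$ is correct, see Koskela and Rohde [7]. Käenmäki and Suomala [5, Theorem 4.1] obtain the explicit value $k(N)=\frac{2}{5\log2}(8\sqrt N)^{-N}$. Mattila [10] showed that $\Delta\to1$ as $c\to1$, and Salli [13] found the order of $1-\Delta$. A survey is given by Shmerkin [14]. For fixed $c$, the previous upper and lower bounds known to us differ by a factor at least exponential in $N$.

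We have not been able to remove $\Lambda$ when $c$ tends to $0$. Its largest value has the order $\log N$ of the open gap for the density of the thinnest covering of $R^N$ by equal balls, see [1].

Roughly speaking, the two factors $\ell$ in $\beta$ arise as follows. The holes must be renewed about $\ell$ times per unit of $\log\delta$. Each time, the balls of radius $\delta$ around them must cover almost everything near $E$, and this forces an overlap of order $\ell$. Gaining such a factor from the corners of simplices is the idea of Coxeter, Few and Rogers [2]. Their theorem does not apply here: our coverings are local and incomplete, and holes may overlap, so that their number does not measure their cost. We work instead with the mixed cells of Edelsbrunner [3], and contract towards centres as Kneser [6] does for parallel sets.

## Systems of Balls

Consider a countable, locally finite family of points $p_i\in R^N$ with weights $0<w_i\le3$. Define the *depths*

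$$a_i(x)=N(w_i-|x-p_i|^2),\qquad a(x)=\max_i a_i(x),$$

and put $\sigma(x)=\{i:a_i(x)=a(x)\}$. We call the family a *system* if $a\ge0$ everywhere and the points $p_i$, $i\in\sigma(x)$, are affinely independent for every $x$. In a system, $|x-p_i|<2$ for $i\in\sigma(x)$.

Affine independence can be secured by moving the weights within prescribed intervals. Indeed, a relation $\sum u_ip_i=0$, $\sum u_i=0$ among the indices in $\sigma(x)$ implies $\sum u_i(w_i-|p_i|^2)=0$. It suffices to avoid one such equation for each finite dependent set of indices, and independent uniform weights do so almost surely.

**Lemma 1.** *Let a system and $0<\tau<1$ be given.*

(i) *Each $x\in R^N$ has exactly one representation*

$$x=(1-\tau)\,o+\tau\sum_{i\in\sigma(o)}t_ip_i,\qquad o\in R^N,\quad t_i\ge0,\quad \sum t_i=1. \tag{2}$$

*The map $x\mapsto o=o_\tau(x)$ is Lipschitz and monotone, and $|x-o|<2\tau$.*

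(ii) *The number $b=b_\tau(x)=\sum t_ia_i(x)$ satisfies*

$$N|x-o|^2\le\tau b,\qquad a(o)+N|x-o|^2\le b .$$

(iii) *If $0<\rho<1$ and $\rho\tau<1-\rho$, then the sets $\{p_i+\rho(x-p_i):\ i\in\sigma(o_\tau(x))\}$, one for each index $i$, are pairwise disjoint.*

*Proof.* The function $\Phi(o)=\frac12(|o|^2+a(o)/N)$ is a locally finite maximum of affine functions. Its subdifferential at $o$ is the convex hull of the $p_i$, $i\in\sigma(o)$. Thus (2) says that $o$ minimizes the strictly convex, coercive function $\frac12(1-\tau)|o|^2+\tau\Phi(o)-\langle x,o\rangle$. This determines $o$, and affine independence determines the $t_i$. Convexity gives $\langle x-x',o-o'\rangle\ge(1-\tau)|o-o'|^2$, and (i) follows.

Since $\sum t_i(p_i-o)=(x-o)/\tau$, expansion of the squares yields $b=a(o)+N(2/\tau-1)|x-o|^2$. This proves (ii).

The point $z=p_i+\rho(x-p_i)$ has a representation (2) with the same $o$ and with parameter $\tau'=1-\rho+\rho\tau$. In it the coefficient $t_i'$ is at least $(1-\rho)/\tau'>\frac12$. By uniqueness, $z$ determines $i$. ⌟

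Put

$$D_\tau(x)=\{i\in\sigma(o_\tau(x)):\ a_i(x)\ge\max(2,\tfrac12b_\tau(x))\},\qquad Q_\tau(x)=\sum_{i\in D_\tau(x)}a_i(x)^2 .$$

The next lemma says that if $Q_\tau$ is small on average, then many points have bounded depth.

**Lemma 2.** *Let a system be given, let $1/N\le\tau_0\le\frac14$, and let $B$ be a bounded Borel set of positive measure. Assume that $\lambda S(B,8\tau_0)\le2\lambda B$, that $a\le300N\tau_0$ on $B$, and that*

$$\int_BQ_\tau\,d\lambda\le N\tau_0\,\lambda B\qquad\text{for all }0<\tau\le\tau_0. \tag{3}$$

*Then*

$$\lambda\{x\in S(B,2\tau_0):a(x)\le333\}\ge\tfrac13e^{-25N\tau_0}\lambda B .$$

*Proof.* For a set $\sigma$ of $k+1$ indices let $F_\sigma=\{o:\sigma(o)=\sigma\}$, and let $T_\sigma$ be the convex hull of the corresponding points. If $F_\sigma$ is not empty, it is a convex set of dimension $N-k$ orthogonal to the $k$-simplex $T_\sigma$. By Lemma 1 the cells $(1-\tau)F_\sigma+\tau T_\sigma$ partition $R^N$. Write $k_\tau(x)=k$ on such a cell. In its interior the derivative of $o_\tau$ is $(1-\tau)^{-1}$ times an orthogonal projection of rank $N-k$.

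For $\tau\le2\tau_0$ put $B_\tau=\{x:o_\tau(x)\in S(B,4\tau_0)\}$. Then $B\subset B_\tau\subset S(B,8\tau_0)$. Orthogonality gives

$$\lambda\{x\in B_\tau:k_\tau(x)=k\}=v_k\,\tau^k(1-\tau)^{N-k},$$

with $v_k$ independent of $\tau$. For $\tau\le\tau_0$ and $0<\zeta\le2$, the number $\tau'=\tau\zeta/(1-\tau+\tau\zeta)$ is at most $2\tau_0$. Hence

$$\int_{B_\tau}\zeta^{k_\tau}d\lambda=(1-\tau+\tau\zeta)^N\lambda B_{\tau'}\le2(1-\tau+\tau\zeta)^N\lambda B. \tag{4}$$

Let $\mathbf E$ denote the average over $B$. The mean of $\sum t_i^2$ over a $k$-simplex is $2/(k+2)\le2\int_0^1\zeta^kd\zeta$. We use Fubini's theorem on each cell of $B_\tau$ and integrate (4) over $0<\zeta\le1$. We also apply Jensen's inequality to (4) with $\zeta=2$. This gives

$$\mathbf E\sum t_i^2\le\frac4{N\tau},\qquad \mathbf E\,k_\tau\le3N\tau\qquad(1/N\le\tau\le\tau_0). \tag{5}$$

Let $\tau_m=2^{-m}\tau_0$, and let $M$ be the least integer with $N\tau_M<1$. For $0\le m<M$ write $o_m,b_m,k_m$ for the functions belonging to $\tau_m$. The indices outside $D_\tau$ contribute at most $2+\frac12b_\tau$ to $b_\tau$, so that $b_\tau\le4+2(\sum t_i^2)^{1/2}Q_\tau^{1/2}$. By (3), (5) and the Cauchy-Schwarz inequality, $\mathbf E\,b_m\le4+4\cdot2^{m/2}$. Therefore

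$$\mathbf E\sum_{m<M}2^{-m-1}b_m\le11,\qquad \mathbf E\sum_{m<M}(m+1)k_m\le12N\tau_0 .$$

By Markov's inequality there is a set $B^*\subset B$, with $\lambda B^*\ge\frac13\lambda B$, on which the two sums are at most $33$ and $36N\tau_0$ respectively.

Now consider the convex combination

$$\Psi(x)=\sum_{m<M}2^{-m-1}o_m(x)+2^{-M}x .$$

The map $\Psi$ is Lipschitz and moves points by less than $2\tau_0$. It is injective because the $o_m$ are monotone. For any convex combination $y=\sum\alpha_my_m$ and any point $x$,

$$a_i(y)=\sum\alpha_m\big(a_i(y_m)+N|y_m-y|^2\big)\le\sum\alpha_m\big(a(y_m)+N|y_m-x|^2\big).$$

Hence (ii), Lemma 1 shows that for $x\in B^*$,

$$a(\Psi(x))\le\sum_{m<M}2^{-m-1}b_m(x)+2^{-M}a(x)\le333 .$$

It remains to estimate $\lambda\Psi(B^*)$. Almost everywhere the derivative $\Psi'$ is symmetric, with eigenvalues at least $2^{-M}$. Its quadratic form is at least $2^{-m}$ on the unit vectors in the common range of the projections belonging to $o_m,\dots,o_{M-1}$. So at most $k_m+\dots+k_{M-1}$ eigenvalues are smaller than $2^{-m}$. An eigenvalue which is smaller than exactly $s$ of the numbers $2^{-m}$, $0\le m<M$, is at least $2^{-s}$. Consequently

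$$\det\Psi'\ge2^{-\sum(m+1)k_m}\ge2^{-36N\tau_0}\ge e^{-25N\tau_0}\qquad\text{a.e. on }B^*.$$

A change of variables finishes the proof. ⌟

## The Neighbourhoods of a Porous Set

In this section $E$ is compact and non-empty, and $V(r)=\lambda S(E,r)$. The estimates involving $\kappa_1$ will follow from the next result.

**Theorem 3.** *If $E$ is $c$-porous at every scale in $[\delta_1,\delta_0]$, where $0<\delta_1\le\delta_0$, then*

$$V\big(c\delta_1/(2N)\big)\le(\delta_1/\delta_0)^{\kappa\beta}\,V(8\delta_0).$$

For $r>0$, each point of $\{d_E=r\}$ lies on the boundary of an open ball missing that set. By the density theorem the set is null, so $V$ is continuous. The measure $d\nu=d\lambda/V(d_E)$ on the complement of $E$ therefore satisfies

$$\nu\{r\le d_E\le r'\}=\log\big(V(r')/V(r)\big). \tag{6}$$

Let $O(r)$ be the union of all open balls of radius $r$ which miss $E$. It decreases as $r$ increases. Put $H=350$ and

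$$Z(\delta)=\{c\delta/N\le d_E\le8c\gamma\delta\},\qquad Z'(\delta)=\{\delta/N\le d_E\le8\gamma\delta\},$$

$$Z_m(\delta)=\big(Z(\delta)\cap O(c\delta)\big)\setminus O\big(c\delta e^{30(m+H)/\ell}\big),\qquad m=0,1,\dots$$

Thus $Z_m(\delta)$ consists of points which lie in a hole of radius $c\delta$, but in no hole that is $30(m+H)$ steps larger.

**Lemma 3.** *There is an absolute constant $\ell_0\ge1$ such that, if $\ell\ge\ell_0$ and $E$ is $c$-porous at scale $\delta$, then*

$$\ell c^N\le C\sum_{m\ge0}(m+1)^2e^{-m/6}\,\nu Z_m(\delta)+C\ell^2e^{-\ell/600}\big(\nu Z(\delta)+\nu Z'(\delta)\big).$$

*Proof.* The statement is invariant under dilations, so we take $\delta=1$ and drop it from the notation. We use without comment that $N\ge\ell$ and that $\ell$ is large compared with $H$.

If $\nu Z'\ge\frac14e^{-\ell/2}$, the result follows from $c^N\le e^{-\ell}$. Put $B=S(E,1/N)$. By (6) we may now assume that

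$$V(8\gamma)<(1+\tfrac13e^{-\ell/2})\,\lambda B. \tag{7}$$

*The system.* For each integer $0\le j\le\ell/2$ let $r_j=ce^{j/\ell}$, so that $r_j^2\le ec^2$. Choose a finite subset $Y_j$ of $\{d_E=r_j\}$ which comes within $c/(5N)$ of every point of this level set. Give its points weights in $[W_j,W_j+c/N]$, where

$$W_j=1+H/N+\sqrt c\,(e^{2j/\ell}-1).$$

Add a lattice of auxiliary points with weights in $[1/(2N),1/N]$, so fine that $a\ge0$ everywhere. All weights are at most $3$, and we choose them so as to get a system. Auxiliary indices have depth at most $1$ and never belong to $D_\tau(x)$.

Let $x\in B$. By porosity and the continuity of $d_E$, some point of $Y_0$ lies within $1+2/N$ of $x$. Hence $a(x)\ge H-5$. On the other hand, a point $p\in Y_j$ with weight $w$ satisfies $|x-p|^2\ge r_j^2-4/N$ and

$$w-r_j^2\le(H+1)/N+(1-c^2)+(\sqrt c-c^2)(e-1)\le(H+1)/N+2e\gamma .$$

It follows that

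$$333<a\le6\ell\qquad\text{on }B. \tag{8}$$

Take $\tau_0=\gamma/50$. By (7) and (8), all assumptions of Lemma 2 other than (3) are fulfilled. Its conclusion would give a subset of $S(E,8\gamma)\setminus B$ of measure at least $\frac13e^{-\ell/2}\lambda B$, contrary to (7). We can therefore fix $\tau\le\gamma/50$ with

$$\int_BQ_\tau\,d\lambda>\frac{\ell}{50}\,\lambda B. \tag{9}$$

*Contraction into the holes.* Consider a pair $(x,i)$ with $x\in B$ and $i\in D_\tau(x)$. Write $p=p_i$, $w=w_i$, $o=o_\tau(x)$, and let $p\in Y_j$. We call $m=j+\lfloor a_i(x)\rfloor$ the *rank* of the pair. With $m_1=\lceil\ell/100\rceil$ put

$$\rho=\rho_m=c\exp\frac{\min(m,m_1)/6-H}{N},\qquad z=p+\rho(x-p).$$

From $ce^{-H/N}\le\rho\le ce^{\gamma/6}\le c^{5/6}$ we get

$$\tfrac56\gamma\le1-\rho\le2\gamma,\qquad\rho^2\le\tfrac32c^2. \tag{10}$$

In particular $\rho\tau<1-\rho$.

We claim that $z\in Z\cap O(c)$. Let $u=e^{-2j/\ell}$. Then $u>\frac13$, and $(1-\sqrt c)(1-u)\ge\frac\gamma2\cdot\frac j\ell=\frac{j}{2N}$. Since $|x-p|^2=w-a_i(x)/N$,

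$$u|x-p|^2\le1+\frac{H+1}N-(1-\sqrt c)(1-u)-\frac{a_i(x)}{3N}\le\exp\frac{H+1-m/3}{N}.$$

Thus $|z-p|^2\le r_j^2e^{(1-H)/N}$, whence $|z-p|\le r_j(1-1/N)$. This gives $z\in O(r_j)\subset O(c)$ and $c/N\le d_E(z)\le4c$. By (10), $|z-x|\le2\sqrt3\,\gamma$, so that also $d_E(z)\le4\gamma$. As $\min(c,\gamma)\le2c\gamma$, the claim follows.

*Exclusion of larger holes.* Next we show that $z\in Z_m$ if $m<m_1$. In this case $j'=30(m+H)$ is at most $\ell/2$. Write $r'=r_{j'}$ and $\varepsilon=c^2/N$, and let $p'\in Y_{j'}$ have weight $w'$. We have the identity

$$|z-p'|^2-|z-p|^2=\rho\big(|o-p'|^2-|o-p|^2\big)+(1-\rho)|p-p'|^2+2\rho\langle x-o,p-p'\rangle .$$

The first bracket on the right is at least $w'-w$, because $i\in\sigma(o)$. Completing the square in the other two terms, we obtain

$$|z-p'|^2\ge|z-p|^2+\rho(w'-w)-\frac{\rho^2|x-o|^2}{1-\rho}. \tag{11}$$

We estimate the three terms in turn.

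First, $w\ge e^{2j/\ell}-\gamma(e^{2j/\ell}-1)\ge e^{2j/\ell}-4j/N$. Hence $|x-p|^2\ge e^{2j/\ell}(1-(4m+1)/N)$. Together with $\rho^2\ge c^2(1-2H/N)$ this gives

$$|z-p|^2\ge r_j^2-3(2H+4m+1)\varepsilon .$$

Secondly, $w'-w\ge c^{-3/2}(r'^2-r_j^2)-c/N$. Here $\rho c^{-3/2}\ge e^{\gamma/2-H/N}\ge1+\gamma/4$ and $r'^2-r_j^2\ge2c^2(j'-j)/\ell$. So

$$\rho(w'-w)\ge r'^2-r_j^2+\tfrac12(j'-j)\varepsilon-2\varepsilon .$$

Thirdly, $b_\tau(x)\le2a_i(x)\le2(m+1)$, since $i\in D_\tau(x)$. By (10) and (ii), Lemma 1, the term subtracted in (11) is at most $(m+1)\varepsilon$.

Since $j\le m$, these estimates combine to give

$$|z-p'|^2\ge r'^2+\big(\tfrac12(j'-j)-13m-6H-6\big)\varepsilon\ge r'^2+\varepsilon\qquad\text{for all }p'\in Y_{j'}. \tag{12}$$

Suppose that $z\in O(r')$. Then $S(z,r')$ contains a point with $d_E\ge r'$. It also contains $p$, where $d_E<r'$, and so it meets $\{d_E=r'\}$. Hence $|z-p'|<r'+c/(5N)$ for some $p'\in Y_{j'}$, which contradicts (12). Thus $z\in Z_m$.

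*Counting.* Pairs of a given rank $m<m_1$ have $a_i(x)\le m+1$ and are sent into $Z_m$. By (iii), Lemma 1, different indices $i$ have disjoint images. These pairs therefore contribute at most $(m+1)^2\rho_m^{-N}\lambda Z_m$ to the integral in (9). The pairs of rank at least $m_1$ share one value of $\rho$, and by (8) they contribute at most $36\ell^2\rho_{m_1}^{-N}\lambda Z$. Hence

$$\frac\ell{50}\lambda B\le e^Hc^{-N}\Big(\sum_m(m+1)^2e^{-m/6}\lambda Z_m+36\ell^2e^{-\ell/600}\lambda Z\Big).$$

By (7), $\lambda X\le2\lambda B\cdot\nu X$ for every Borel set $X\subset Z$. The lemma follows. ⌟

*Proof of Theorem 3.* Put $s=\log(\delta_0/\delta_1)$ and $I=\nu\{c\delta_1/(2N)\le d_E\le8\delta_0\}$. By (6) we have to show that $I\ge\kappa\beta s$.

Assume first that $\ell\ge\ell_0$. Add the inequalities of Lemma 3 for $\delta=\delta_0e^{-g/\ell}$, $g=0,\dots,\lfloor\ell s\rfloor$. A point belongs to at most $30(m+H)$ of the sets $Z_m(\delta)$. It belongs to at most $1+\ell\log8\ell$ of the sets $Z(\delta)$, and likewise for $Z'(\delta)$. The exponential factors absorb these multiplicities, and we obtain

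$$\ell^2c^Ns\le C\,\nu\{c\delta_1/N\le d_E\le8\delta_0\}. \tag{13}$$

This settles the first case.

If $\ell<\ell_0$ and $N\ge2\ell_0$, apply (13) with $c'=1-\ell_0/N$ in place of $c$. We have $\frac12\le c'<c$ and $c'^N\ge4^{-\ell_0}$, so $I\ge s/C$. This suffices, since $\beta\le(1+\ell)^2e^{-\ell}\le2$ always.

Finally, let $N<2\ell_0$. For $\delta\in[\delta_1,\delta_0]$ choose a maximal $4\delta$-separated subset of $E$. The balls of radius $6\delta$ around its points cover $S(E,2\delta)$. Within $\delta$ of each of its points there is a point with $d_E=c\delta$. The open balls of radius $c\delta/2$ around these latter points are disjoint. Hence

$$\nu\{c\delta/2<d_E<3c\delta/2\}\ge(c/12)^N.$$

Summing over $\delta=3^{-g}\delta_0$ gives $I\ge(c/12)^Ns/\log3$. This suffices, since $N$ is bounded. ⌟

## Examples and Glivenko-Cantelli Results

The examples are random cut-out sets, as in Mandelbrot [9], except that we also discard the points which are too far from every hole. We use Rogers' theorem [12] in the following form: $R^N$ has a periodic covering by equal balls of density at most $6N(1+\log N)$. Put

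$$\theta=\min\big(N\log1/c,\ 6N(1+\log N)\big),\qquad q=(1+e\theta)c^N,\qquad\alpha=2(1+\ell)q .$$

If $c\ge\frac12$ then $\theta\le2\ell$, and if $c<\frac12$ then $\theta\le6N\Lambda\le12\ell\Lambda$. In both cases

$$\alpha\le C\Lambda\beta. \tag{14}$$

**Lemma 4.** *For $0<t\le1$ there is a compact set $E_t\subset[0,1]^N$ which is $c$-porous at all scales $\delta\ge t$ and satisfies $\lambda E_t\ge K^{-1}t^\alpha$. Every $2t$-separated subset of $E_t$ is $c$-porous at all scales.*

*Proof.* The last assertion follows from the first. Indeed, for $\delta\le t$, any $y$ at distance $\delta$ from a point of such a subset has distance $\delta$ from the whole subset.

If $q>\frac12$, then $\alpha>1$ and the slab $[0,\gamma t]\times[0,1]^{N-1}$ will do. So let $q\le\frac12$. We start from a closed ball of diameter $\gamma$ in the cube. Its closed subsets are $c$-porous at all scales $\delta\ge1$.

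For the integers $0\le g\le(1+\ell)\log1/t$ put $\delta_g=e^{-g/(1+\ell)}$ and $R_g=\delta_gN/(N+1)$. If $\theta=N\log1/c$, let $\Pi_g$ be a Poisson process with on average $\theta$ points per ball of radius $R_g$. Otherwise let it be a uniformly random translate of the centres of Rogers' covering by balls of radius $R_g$. Put

$$F_g=\{x:\ c\delta_g\le d_{\Pi_g}(x)\le R_g\}.$$

A given point violates the upper inequality with probability at most $c^N$. It violates the lower one with probability at most $\theta(c\delta_g/R_g)^N\le e\theta c^N$. We can therefore fix the $\Pi_g$ successively so that each intersection with $F_g$ retains at least the fraction $1-q\ge e^{-2q}$ of the volume. The final set $E=E_t$ has measure at least $K^{-1}t^\alpha$.

Let $x\in E$ and $t\le\delta\le1$, and choose $g$ with $\delta_ge^{-1/(1+\ell)}\le\delta\le\delta_g$. Then $\gamma(\delta_g-\delta)\le\gamma\delta_g/(1+\ell)\le\delta_g/(N+1)$. Hence some $p\in\Pi_g$ satisfies

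$$|x-p|\le R_g\le\delta+c(\delta_g-\delta).$$

Choose $y$ between $x$ and $p$ with $|y-x|\le\delta$ and $|y-p|\le c(\delta_g-\delta)$. Since $d_E(p)\ge c\delta_g$, we get $d_E(y)\ge c\delta$. ⌟

*Proof of Theorem 1.* The statement on Minkowski dimension follows from Theorem 3 by letting $\delta_1\to0$. A closed set is a countable union of compact sets, so $\Delta\ge\kappa\beta$.

By (14) it remains to prove that $\Delta\le\alpha$. We may assume $\alpha<N$, and we use a magnification argument of the kind found in Furstenberg [4]. Fix $0<s<N-\alpha$. A maximal $2t$-separated subset $X_t$ of $E_t$ has at least $K^{-1}t^{\alpha-N}$ points. Among the closed balls $U$ of radius $r\ge t$, choose one which maximizes $r^{-s}\#(X_t\cap U)$. Comparison with a ball containing the cube gives

$$(2r/t)^N\ge\#(X_t\cap U)\ge K^{-1}t^{\alpha-N+s},$$

so $t/r\to0$ as $t\to0$.

Map $U$ onto the unit ball by a similarity, and let $\mu_t$ be the uniform distribution on the image of $X_t\cap U$. By maximality, $\mu_t$ gives mass at most $u^s$ to every ball of radius $u\ge t/r$. Along a subsequence the images converge in the Hausdorff metric to a compact set $X$, and $\mu_t$ converges weakly to a distribution $\mu$ on $X$. Property (1) passes to the limit, so $X$ is $c$-porous at all scales. Also $\mu S(y,u)\le u^s$ for all $y$ and $u>0$. Hence $\dim X\ge s$. ⌟

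*Proof of* (i), *Theorem 2.* Divide the unit cube into $h^N$ equal cubes $J$ of diameter less than $ct/(2N)$. For $A\in\mathfrak A_\eta$ apply Theorem 3 to $\partial A\cap[0,1]^N$, if this set is non-empty, with $\delta_1=t$ and $\delta_0=1$. It shows that the cubes meeting $\partial A$ have total measure at most $Kt^{\kappa\beta}$. Every other cube lies in $A$ or in its complement. Thus

$$G_n(\omega)\le\sum_J|P_{n\omega}J-PJ|+Kt^{\kappa\beta}, \tag{15}$$

and the upper bound follows from the strong law of large numbers.

For the lower bound put $t'=t/(8\sqrt N)$ and start from $E_{t'}$. For $g\ge0$ let $s_g=2^{-g}t'$. Remove the open balls of radius $s_g^2/t$ around the points of a cubic lattice of spacing $s_g/\sqrt N$. A suitable translate of this lattice removes at most the fraction $(2\sqrt Ns_g/t)^N\le2^{-g-2}$ of $E_{t'}$. What remains after all steps is a compact set $E$ with $\lambda E\ge K^{-1}t^\alpha$.

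The set $E$ satisfies (1) for $\delta\ge t'$ by Lemma 4. For $s_g/2\le\delta\le s_g$ it satisfies (1) with $y$ the nearest lattice point. So the observations that fall in $E$ form a member of $\mathfrak A_\eta$. This set has $P$-measure $0$, whence $G_n(\omega)\ge P_{n\omega}E\to\lambda E$ a.e. Now use (14). ⌟

*Proof of* (ii), *Theorem 2.* Here (15) is available for every $t\le1$. For large $n$ take $h=\lceil n^{1/(2N)}\rceil$ and $t=3N^{3/2}/(ch)$. The sum in (15) has expectation at most $(h^N/n)^{1/2}\le Kn^{-1/4}$. Changing one observation alters it by at most $2/n$. By the bounded differences inequality [11], it exceeds its expectation by $n^{-1/4}$ with probability at most $e^{-\sqrt n/2}$. Since $\beta\le2$ and we may assume $\kappa\le\frac14$, the Borel-Cantelli lemma gives $G_n\le Kn^{-\kappa\beta/(2N)}$ for all large $n$, a.e.

For the lower bound take $t=n^{-4/N}$. The first $n$ observations fail to be $2t$-separated with probability at most $Kn^{-2}$, so almost surely they are $2t$-separated for all large $n$. The average of $P_{n\omega}(E_t+y)$ over $y\in[-1,1]^N$ equals $2^{-N}\lambda E_t$. Choose $y$ for which this value is attained or exceeded. By Lemma 4 the observations in $E_t+y$ form a member of $\mathfrak A_\eta$, of $P$-measure $0$. Hence $G_n\ge K^{-1}n^{-4\alpha/N}$, and (14) completes the proof. ⌟

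## References

1. Bukh, B., Gao, J., Liu, X., Pikhurko, O., Sun, S.: Covering large-dimensional Euclidean spaces by random translates of a given convex body. arXiv:2510.25685.
2. Coxeter, H.S.M., Few, L., Rogers, C.A.: Covering space with equal spheres. Mathematika **6**, 147–157 (1959).
3. Edelsbrunner, H.: Deformable smooth surface design. Discrete Comput. Geom. **21**, 87–115 (1999).
4. Furstenberg, H.: Ergodic fractal measures and dimension conservation. Ergodic Theory Dynam. Systems **28**, 405–422 (2008).
5. Käenmäki, A., Suomala, V.: Nonsymmetric conical upper density and $k$-porosity. Trans. Amer. Math. Soc. **363**, 1183–1195 (2011).
6. Kneser, M.: Über den Rand von Parallelkörpern. Math. Nachr. **5**, 241–251 (1951).
7. Koskela, P., Rohde, S.: Hausdorff dimension and mean porosity. Math. Ann. **309**, 593–609 (1997).
8. Martio, O., Vuorinen, M.: Whitney cubes, $p$-capacity, and Minkowski content. Exposition. Math. **5**, 17–40 (1987).
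9. Mandelbrot, B.B.: Renewal sets and random cutouts. Z. Wahrscheinlichkeitstheorie verw. Geb. **22**, 145–157 (1972).
10. Mattila, P.: Distribution of sets and measures along planes. J. London Math. Soc. (2) **38**, 125–132 (1988).
11. McDiarmid, C.: On the method of bounded differences. Surveys in Combinatorics, 148–188. Cambridge University Press 1989.
12. Rogers, C.A.: A note on coverings. Mathematika **4**, 1–6 (1957).
13. Salli, A.: On the Minkowski dimension of strongly porous fractal sets in $R^n$. Proc. London Math. Soc. (3) **62**, 353–372 (1991).
14. Shmerkin, P.: Porosity, dimension, and local entropies: a survey. arXiv:1110.5682.
15. Topsøe, F.: On the Glivenko-Cantelli theorem. Z. Wahrscheinlichkeitstheorie verw. Geb. **14**, 239–250 (1970).
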